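# ON THE MODULUS-BASED AOR METHOD FOR LINEAR COMPLEMENTARITY PROBLEMS BEYOND $H_+$-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=D-B$ have positive diagonal part $D$, and let $\rho=\rho(D^{-1}|B|)$. Hadjidimos, Lapidakis, and Tzoumas proved that, if $\rho<1$, the modulus-based AOR method for the linear complementarity problem converges for $\Omega\ge D/\alpha$ and $0\le\beta\le\alpha<2/(1+\rho)$. We extend this theorem in three ways.

1. For symmetric positive semidefinite $A$, singular or not, it holds for every solvable problem with no restriction on $\rho$.
2. For symmetric $A$ with $\rho\le1$, and $\Omega\ge D/\alpha$ a multiple of $D$, the bound on $\alpha$ can be relaxed to $\alpha(1+\rho)<2+\beta\rho/2$. For $\Omega=D/\alpha$ this is best possible over the class, apart from the case of equality.
3. For irreducible $A$ with $\rho=1$, symmetric or not, and $\Omega\ge D/\alpha$, the method converges on every solvable problem for $0\le\beta\le\alpha\le1$, except for the Jacobi and Gauss–Seidel parameters, where it can fail.

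In all three cases the convergence is R-linear.

**Key words.** LCP, $H_+$-matrices, positive semidefinite matrices, singular $M$-matrices, modulus-based matrix splitting, modified AOR method

**AMS subject classifications.** 65F10, 90C33

## 1. Introduction and preliminaries.

Given $A\in\mathbb R^{n,n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* (LCP) asks for $x\in\mathbb R^n$ with
$$r:=Ax+q\ge0,\qquad x\ge0,\qquad r^Tx=0.\tag{1.1}$$

We first fix the terminology. The symbols $\ge$ and $|\cdot|$ are understood entrywise, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean norm. We write $A=D-L-U=D-B$, where $D=\operatorname{diag}(A)$ has positive diagonal and $L$, $U$ are strictly lower and strictly upper triangular. We put $\rho:=\rho(D^{-1}|B|)$, so that $A$ is an *$H_+$-matrix* iff $\rho<1$. We call $A$ *symmetrizable* if $D_1AD_2$ is symmetric for some positive diagonal $D_1,D_2$, and *symmetrizable semidefinite* if this product is also positive semidefinite.

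For $A=M-N$ and a positive diagonal $\Omega$, Bai's *modulus-based method* [1] is
$$(\Omega+M)z^{(k+1)}=Nz^{(k)}+(\Omega-A)|z^{(k)}|-2q.\tag{1.2}$$
The choice $M=\frac1\alpha(D-\beta L)$, always with $\alpha>0$, is the *MAOR method*. It includes the MSOR ($\beta=\alpha$), MGS ($\alpha=\beta=1$), and MJ ($\alpha=1$, $\beta=0$) methods. With $x=\max(z,0)$ and $y=\min(z,0)$, scheme (1.2) is the iteration of
$$\mathcal T(z):=z-2(\Omega+M)^{-1}F(z),\qquad F(z):=Ax+\Omega y+q.\tag{1.3}$$
The zeros of $F$ correspond to the solutions of (1.1), with $r=-\Omega y$. We call the method **convergent** for $A$ if, for every $q$ for which (1.1) is solvable and every $z^{(0)}$, the iterates tend R-linearly to a zero of $F$.

Bai's MAOR theorem required $\rho<\frac12$. Hadjidimos, Lapidakis, and Tzoumas [9] reached $\rho<1$, with $\Omega\ge D/\alpha$ and $\alpha<2/(1+\rho)$. For $\Omega\ge D$, Bai and Zhang [2] obtained $0<\beta\le\alpha<1/\rho$, and the parameters were studied further in [6], [5]. More general splittings and scalings appear in [20], [14]; see also the survey [12]. These $H_+$-results all need $\rho<1$, and both bounds on $\alpha$ tend to $1$ as $\rho\to1$.

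For positive definite $A$, the results known to us either take $M=A$ (see [8]) or impose norm conditions that make $\mathcal T$ a strict contraction [1]. Much more is known for *projected* splitting methods, which converge on solvable symmetric semidefinite problems under classical conditions [4], [7], [15]. That theory covers MAOR when $\beta=0$ and $\Omega=D/\alpha$, where it is projected JOR. It rests on the decrease of the quadratic objective at each step, which is not guaranteed for (1.2).

In section 2 we remove the hypothesis $\rho<1$ for symmetrizable semidefinite matrices. For symmetrizable matrices with $\rho\le1$ and $\Omega=D/\alpha$, we also replace the MSOR bound $2/(1+\rho)$ by the sharp bound $4/(2+\rho)$. In section 3 we treat $\rho=1$ without symmetry. Section 4 gives examples, and section 5 has concluding remarks.

## 2. MAOR method for semidefinite matrices.

### 2.1. Introduction.

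The statement to be improved is the following.

**Theorem 2.1** (Theorem 3.2 of [9], case $\beta\le\alpha$). *If $0<\rho<1$, $\Omega\ge D/\alpha$, and $0\le\beta\le\alpha<2/(1+\rho)$, the MAOR method converges for every initial vector.*

*Note.* The theorem in [9] also admits an interval of values $\beta>\alpha$. That interval disappears at $\rho=1$, and we do not consider it.

Replacing $A,M,\Omega,q,z$ by $D_1AD_2$, $D_1MD_2$, $D_1\Omega D_2$, $D_1q$, $D_2^{-1}z$ preserves (1.2), the MAOR form of $M$, and $\rho$. Hence a symmetrizable matrix may be assumed symmetric, with either $D=I$ or $\Omega=I$. Throughout we use the increments
$$u^{(k)}=x^{(k+1)}-x^{(k)},\quad v^{(k)}=y^{(k+1)}-y^{(k)},\quad d^{(k)}=u^{(k)}+v^{(k)}=z^{(k+1)}-z^{(k)}.$$

### 2.2. A convergence criterion.

We estimate the decrease of the objective over many steps at once by Parseval's identity. This is the multiplier technique of absolute stability theory [10], [19], applied to optimization methods in [13]. The passage to a linear rate follows Luo and Tseng [15] and uses the next result.

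**Lemma 2.1** (Robinson [16]). *If the continuous piecewise affine map $F$ has a zero, there are $c,\delta>0$ such that $\operatorname{dist}(z,F^{-1}(0))\le c\|F(z)\|$ whenever $\|F(z)\|\le\delta$.*

**Lemma 2.2.** *Let $\Omega=I$, $A=A^T\succeq O$, $M+M^T\succ O$, and $\kappa\ge1$. For $\xi\in\mathbb C^n$ define*
$$\begin{aligned}
\phi_0&=\|M^T\xi\|^2+\operatorname{Re}\xi^*(I-A)M^T\xi,\\
\phi_1&=\operatorname{Im}\xi^*\big[(\kappa+1)I+(\kappa-1)A\big]M^T\xi,\\
\phi_2&=\|\xi\|^2+(\kappa-1)\xi^*A\xi+\operatorname{Re}\xi^*(I-A)M^T\xi.
\end{aligned}$$
*Then method (1.2) is convergent provided that*
$$\phi_0>0\quad\text{and}\quad\phi_1^2<4\kappa\phi_0\phi_2\qquad\text{for all unit vectors }\xi.\tag{2.1}$$

*Proof.* Let (1.1) be solvable. Its solutions minimize $f(x)=x^TAx+2q^Tx$ over $x\ge0$; let $f_*$ be the minimum.

Write $u,v$ for $u^{(k)},v^{(k)}$. By (1.3), $2(Ax^{(k)}+q)=-(I+M)(u+v)-2y^{(k)}$. Also,
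$$u^Tv=-(x^{(k+1)})^Ty^{(k)}-(x^{(k)})^Ty^{(k+1)}\ge-u^Ty^{(k)}\ge0.$$
Since $\kappa\ge1$, it follows that
$$f(x^{(k)})-f(x^{(k+1)})\ge u^T\big[(I+M-A)u+(M-\kappa I)v\big].\tag{2.2}$$
Subtracting consecutive iterations gives
$$(I+M)\big(u^{(k+1)}+v^{(k+1)}-u^{(k)}-v^{(k)}\big)+2Au^{(k)}+2v^{(k)}=0.\tag{2.3}$$
This is a linear recursion for $v$ driven by $u$. Its matrix $C=(I+M)^{-1}(M-I)$ has $\rho(C)<1$, because the eigenvalues of $M$ have positive real parts.

Fix $0\le m\le m'$. Let $\tilde u^{(k)}=u^{(k)}$ for $m\le k\le m'$ and $\tilde u^{(k)}=0$ for all other $k\in\mathbb Z$. Let $\tilde v$ solve (2.3) with input $\tilde u$ and vanish for $k<m$. Then $\tilde v$ decays geometrically and $\tilde v^{(m)}=-u^{(m)}$. With $E^2=\sum_k\|\tilde u^{(k)}\|^2$ we therefore have
$$v^{(k)}=\tilde v^{(k)}+C^{k-m}d^{(m)}\quad(m\le k\le m'),\qquad \sum_k\|\tilde v^{(k)}\|^2\le c_1E^2.\tag{2.4}$$
Here and below the constants $c_i$ do not depend on $m,m'$.

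For $|\lambda|=1$, $\lambda\ne1$, put $\hat u=\sum_k\tilde u^{(k)}\lambda^{-k}$, define $\hat v$ likewise, and write $2/(1-\lambda)=1+i\tau$ with $\tau\in\mathbb R$. Then (2.3) becomes
$$X\hat u+Y\hat v=0,\qquad X=I+M-(1+i\tau)A,\quad Y=M-i\tau I.$$
As $Y$ is nonsingular, we may write $\hat u=Y^*\xi$, and then $\hat u^*\hat v=-\xi^*XY^*\xi$. Consequently,
$$\begin{aligned}
\operatorname{Re}\hat u^*\big[(I+M-A)\hat u+(M-\kappa I)\hat v\big]
&=\operatorname{Re}\hat u^*\big[i\tau A\hat u-(\kappa-i\tau)\hat v\big]\\
&=\operatorname{Re}\big[(\kappa-i\tau)\,\xi^*XY^*\xi\big]\\
&=\kappa\phi_0+\phi_1\tau+\phi_2\tau^2=:\Phi(\tau).
\end{aligned}$$
By (2.1) and compactness, $\Phi(\tau)\ge c_2(1+\tau^2)\|\xi\|^2\ge c_3\|\hat u\|^2$, with $c_2,c_3>0$.

Now sum (2.2) over $m\le k\le m'$. Parseval's identity and (2.4) give
$$c_3E^2\le f(x^{(m)})-f_*+c_4\|d^{(m)}\|E.$$
Using (2.4) again and letting $m'\to\infty$, we obtain
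$$t_m:=\sum_{k\ge m}\|d^{(k)}\|^2\le c_5\big(f(x^{(m)})-f_*+\|d^{(m)}\|^2\big).\tag{2.5}$$
In particular, $F(z^{(k)})=-\frac12(I+M)d^{(k)}\to0$.

Finally, let $z_*$ be a zero of $F$ nearest to $z$, and let $x_*=\max(z_*,0)$. Convexity of $f$ and the relations $y^Tx=0\ge y^Tx_*$ yield
$$f(x)-f_*\le2(F(z)-y)^T(x-x_*)\le2\|F(z)\|\,\|z-z_*\|.$$
By Lemma 2.1 and (2.5), $t_m\le c_6\|d^{(m)}\|^2=c_6(t_m-t_{m+1})$ for large $m$. So $t_m$ decays geometrically, and $z^{(k)}$ converges R-linearly to a zero of $F$. ∎

To apply the lemma, put $G=M+N=2M-A$. For a unit vector $\xi$ write
$$A\xi=h\xi+\sigma,\qquad G^T\xi=(g+is)\xi+\gamma,\qquad \sigma,\gamma\perp\xi,$$
with $h,g,s$ real. Substitution of $M^T=\frac12(G^T+A)$ gives
$$\begin{aligned}
4\phi_0&=\|G^T\xi\|^2+2g+2h-\|A\xi\|^2\\
&=(g+h)(2+g-h)+s^2+\|\gamma\|^2-\|\sigma\|^2,\\
2\phi_1&=\big(\kappa+1+(\kappa-1)h\big)s+(\kappa-1)\operatorname{Im}\sigma^*\gamma,\\
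2\phi_2&=2+(2\kappa-1)h-\|A\xi\|^2+(1-h)g-\operatorname{Re}\sigma^*\gamma.
\end{aligned}\tag{2.6}$$
Note also that $O\preceq A\preceq h_0I$ implies $\|A\xi\|^2\le h_0h$ and $\|\sigma\|^2\le h(h_0-h)$.

### 2.3. Removing the restriction on $\rho$.

We begin with arbitrary splittings. For linear systems, positive definiteness of $M+N$ is the classical condition of Keller [11]. Here it is supplemented by a sector condition and by lower bounds on $\Omega$.

**Theorem 2.2.** *Let $A=M-N$ be symmetric, with $O\preceq A\preceq2\Omega$, and let $G=M+N$ satisfy*
$$O\prec\tfrac12(G+G^T)\preceq2\Omega,\qquad|\operatorname{Im}\xi^*G\xi|\le\operatorname{Re}\xi^*G\xi\quad\forall\,\xi\in\mathbb C^n.$$
*Then method (1.2) is convergent.*

*Proof.* Scale so that $\Omega=I$, and let $\Gamma=\frac12(G+G^T)$. Then $M+M^T=\Gamma+A\succ O$. The sector condition says that $G^T=\Gamma^{1/2}(I+K)\Gamma^{1/2}$, with $K$ skew-symmetric and $\|K\|\le1$. Hence, for unit $\xi$, we have $\|G^T\xi\|^2\le4g$ or, equivalently, $\|(G^T-2I)\xi\|\le2$.

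Take $\kappa=3$. From (2.6) and $|s|\le g$,
$$4\phi_0\ge\tfrac32\|G^T\xi\|^2\ge3s^2+\tfrac32\|\gamma\|^2,\qquad\phi_0>0.$$
Since $\phi_1=(2+h)s+\operatorname{Im}\sigma^*\gamma$ and $\|\sigma\|^2\le h(2-h)$, the Cauchy–Schwarz inequality gives
$$\phi_1^2\le\tfrac43(4+8h-h^2)\phi_0.$$
Because $\|I-A\|\le1$,
$$(1-h)g-\operatorname{Re}\sigma^*\gamma=2(1-h)+\operatorname{Re}\xi^*(I-A)(G^T-2I)\xi\ge-2h,$$
so $2\phi_2\ge2+h$. Thus (2.1) follows from $\frac43(4+8h-h^2)<6(2+h)$, which is the valid inequality $2h^2-7h+10>0$. ∎

**Theorem 2.3.** *Let $A$ be symmetrizable semidefinite, with any value of $\rho$. If $\Omega\ge D/\alpha$ and*
$$0\le\beta\le\alpha<\frac2{1+\rho},$$
*the MAOR method is convergent. If $\beta\rho>0$, the value $\alpha=2/(1+\rho)$ is also allowed.*

*Proof.* Assume $A=A^T$ and $D=I$. Then $A\preceq(1+\rho)I\preceq2\Omega$ and $\alpha G=(2-\alpha)I+\alpha B-2\beta L$. For unit $\xi$ put $c=\xi^*L\xi$. We have $|c|\le\frac12|\xi|^T|B||\xi|\le\rho/2$, and $2\operatorname{Re}c\le1$ because $A\succeq O$. Hence
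$$\alpha\operatorname{Re}\xi^*G\xi=2-\alpha+2(\alpha-\beta)\operatorname{Re}c\in\big[\,2-\alpha(1+\rho)+\beta\rho,\ 2-\beta\,\big],$$
while $\alpha|\operatorname{Im}\xi^*G\xi|\le\beta\rho$. Theorem 2.2 applies. ∎

For $\rho>1$, Theorem 2.3 requires underrelaxation. The MGS method itself also passes the threshold $\rho=1$.

**Theorem 2.4.** *If $A$ is symmetrizable semidefinite and $\rho\le\frac32$, the MGS method with $\Omega=D$ is convergent.*

*Proof.* Assume $A=A^T$ and $D=I$. Then $M+M^T=I+A\succ O$, $A\preceq\frac52I$, and $G^T=I+L-L^T$. So $g=1$ and $\ell^2:=s^2+\|\gamma\|^2\le\frac94$. With $\kappa=6$, (2.6) gives $\phi_0>0$ and
$$4\phi_0\ge3-\tfrac h2+\ell^2\ge\tfrac{21-2h}9\ell^2,\qquad4\phi_1^2\le\big(49+\tfrac{265}2h\big)\ell^2,$$
$$2\phi_2\ge3+\tfrac{15}2h-\tfrac32\sqrt{h(\tfrac52-h)}\ge\tfrac{15}8+\tfrac{13}2h.$$
The last inequality is, after squaring, $\frac{13}4h^2-\frac{27}8h+\frac{81}{64}\ge0$. Thus (2.1) holds if
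$$(21-2h)\big(\tfrac{45}2+78h\big)-9\big(49+\tfrac{265}2h\big)>0.$$
The left side is concave, and it is positive at $h=0$ and $h=\frac52$. ∎

### 2.4. The sharp region for $\rho\le1$.

A symmetrizable matrix with $\rho\le1$ is automatically symmetrizable semidefinite. For such matrices the region of Theorem 2.1 can be enlarged.

**Theorem 2.5.** *Let $A$ be symmetrizable with $\rho\le1$, and let $\Omega=\omega D$ with $\omega\ge1/\alpha$. The MAOR method is convergent if*
$$0\le\beta\le\alpha,\qquad\alpha(1+\rho)<2+\tfrac12\beta\rho.\tag{2.7}$$
*In particular, the MSOR method is convergent for $0<\alpha<4/(2+\rho)$.*

*Proof.* Assume $A=A^T$ and $D=I$, and put $a=\alpha\rho$, $b=\beta\rho$. By Theorem 2.3 we may assume $\alpha+a\ge2$. Since $a\le\alpha$ and $\alpha+a/2\le2$, the point $(\alpha,a)$ lies in the triangle $\Delta$ with vertices $(2,0)$, $(1,1)$, $(\frac43,\frac43)$. Moreover, $0<b\le a\le\frac43$.

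*Step 1: Notation.* The Hermitian matrices $H_1=(L+L^T)/\rho$ and $H_2=i(L-L^T)/\rho$ satisfy $|t_1H_1+t_2H_2|=(t_1^2+t_2^2)^{1/2}|B|/\rho$ for real $t_1,t_2$. Therefore
$$\|t_1H_1+t_2H_2\|\le(t_1^2+t_2^2)^{1/2}.\tag{2.8}$$
For unit $\xi$ write $H_1\xi=(1-\nu)\xi+p_1$ and $H_2\xi=c\xi+p_2$, with $p_1,p_2\perp\xi$ and $0\le\nu\le2$. Set
$$V=\nu(2-\nu),\quad\varepsilon=1-\|H_1\xi\|^2\ge0,\quad w=\operatorname{Re}p_1^*p_2,\quad\zeta=(1-\nu)c+w.$$
By (2.8), $(1-\nu)^2+c^2\le1$. Also by (2.8), the real part of the Gram matrix of $H_1\xi,H_2\xi$, whose off-diagonal entry is $\zeta$, is $\preceq I$. Hence
$$c^2\le V,\qquad\|p_1\|^2=V-\varepsilon,\qquad\|p_2\|\le1,\qquad\zeta^2\le\varepsilon.\tag{2.9}$$

*Step 2: The three forms for $\omega=1/\alpha$.* Multiply $A,M,\Omega,q$ by $\alpha$. Then $\Omega=I$,
$$A=\alpha I-aH_1,\qquad G^T=(2-\alpha)I+(a-b)H_1-ibH_2,$$
and $M+M^T=2I-bH_1\succ O$. In the notation of (2.6),
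$$h=\alpha-a+a\nu,\quad s=-bc,\quad\sigma=-ap_1,\quad\gamma=(a-b)p_1-ibp_2.$$
Put $S=\frac12(g+h)=1-\frac b2(1-\nu)\ge\frac13$. By (2.7), $2+g-h>(2a-b)(2-\nu)$, so
$$4\phi_0>(2-\nu)\big[(2a-b)(2-b)-(a-b)^2\nu\big]+a^2\varepsilon+b^2c^2+\|\gamma\|^2.$$
As $\nu\le2$, the bracket is at least $b(2-b)+2(a-b)(2-a)\ge b^2/2$. With $t=\|\gamma\|/b$ we get
$$4\phi_0>b^2R,\qquad R:=\big(\tfrac12(2-\nu)+c^2\big)+t^2+\varepsilon.$$
Take $\kappa=25$. Then (2.6) and (2.9) give $\phi_1=-b\Lambda$ and $\phi_2\ge24h+\chi$, where
$$\Lambda=(13+12h)c-12aw,\qquad\chi=1+(1-h)S-\tfrac{ab}2\big(V+\sqrt V\big).$$
Hence (2.1) will follow from
$$600h+25\chi>0\quad\text{and}\quad\Lambda^2\le R\,(600h+25\chi).\tag{2.10}$$

*Step 3: Proof of* (2.10). Keep $b,\nu,c,w,\varepsilon,t$ fixed. Then $h,\Lambda,\chi$ are affine functions of $(\alpha,a)$, so by convexity it suffices to prove (2.10) at the vertices of $\Delta$.

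From $c^2\le V$ and $\operatorname{Im}p_1^*\gamma=-bw$, the fixed quantities satisfy
$$c^2\le\tfrac{2\nu}{1+2\nu}\big(\tfrac12(2-\nu)+c^2\big),\qquad w^2\le Vt^2.$$
For every real $\eta$ we have $\Lambda=(13+12h+\eta(1-\nu))c-(12a-\eta)w-\eta\zeta$. By the Cauchy–Schwarz inequality, $\Lambda^2\le RW$, where
$$W=\tfrac{2\nu}{1+2\nu}\big(13+12h+\eta(1-\nu)\big)^2+(12a-\eta)^2V+\eta^2\ge0.$$
Also, $\chi$ is affine in $b\in[0,\frac43]$, so
$$\chi\ge\min\Big\{2-h,\ 1+\tfrac13(1-h)(1+2\nu)-\tfrac23a\big(V+\sqrt V\big)\Big\}.$$
It remains to choose $\eta$ at each vertex so that $W<600h+25\chi$.

(a) At $(2,0)$ we have $h=2$ and $\chi\ge-\frac23$. With $\eta=0$, $W\le\frac45\cdot37^2<1200-\frac{50}3$.

(b) At $(1,1)$ we have $h=\nu$ and $\chi\ge\frac43-\nu-\frac23\sqrt V\ge\frac23-\nu$. With $\eta=0$,
$$W=528\nu+\frac{98\nu}{1+2\nu}<575\nu+16<600h+25\chi,$$
because $94\nu^2-19\nu+16>0$.

(c) At $(\frac43,\frac43)$ we have $h=\frac43\nu$. Since $\sqrt V\le\frac12+\frac34\nu$,
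$$\chi\ge\tfrac43-\tfrac{14}9\nu-\tfrac89\sqrt V\ge\tfrac89-\tfrac{20}9\nu.$$
Take $\eta=8\nu$. Then $13+12h+\eta(1-\nu)=(5+12\nu)+4(2-\nu)(1+2\nu)$. Using $(5+12\nu)^2\le(25+72\nu)(1+2\nu)$, we obtain
$$W=\frac{2\nu(5+12\nu)^2}{1+2\nu}+800\nu-272\nu^2-32\nu^3\le850\nu-128\nu^2.$$
So $9(600h+25\chi-W)\ge1152\nu^2-950\nu+200$, which is positive because $950^2<4\cdot1152\cdot200$.

*Step 4: $\omega>1/\alpha$.* Scaling to $\Omega=I$ now replaces the pair $(A,M)$ of Step 2 by $(eA,eM)$, where $e=1/(\alpha\omega)<1$. By the definitions in Lemma 2.2, the corresponding quadratic $\Phi_e$ satisfies
$$e^{-1}\Phi_e(\tau)\ge e\,\Phi(\tau)+(1-e)\big[25S-13bc\,\tau+(1+24h+S)\tau^2\big].$$
On $\Delta$ we have $h\ge\nu$. Hence $169b^2c^2\le601\nu<100S(1+24h+S)$. Both quadratics on the right are therefore bounded below by positive multiples of $1+\tau^2$, which gives (2.1). ∎

For the converse, observe that on the positive orthant $\mathcal T$ is affine, with linear part
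$$T=I-2(\Omega+M)^{-1}A.$$

**Lemma 2.3.** *If $A$ is nonsingular and $T$ has an eigenvalue $\lambda$ of modulus one, method (1.2) is not convergent.*

*Proof.* Here $\lambda\ne1$. Take $q=-A\mathbf 1$, where $\mathbf 1=[1,\dots,1]^T$, and a small eigenvector $p$ with $\operatorname{Re}p\ne0$. Then $z^{(k)}=\mathbf 1+\operatorname{Re}(\lambda^kp)$ is a positive orbit without a limit. ∎

**Theorem 2.6.** *Let $0<\rho_0\le1$, $0\le\beta\le\alpha$, and $\alpha(1+\rho_0)>2+\frac12\beta\rho_0$. There is a symmetric $H_+$-matrix with $\rho<\rho_0$ for which the MAOR method with $\Omega=D/\alpha$ is not convergent.*

*Proof.* If $\alpha\ge2$, take $n=1$, $A=1$, $q=-1$. The points $\alpha$ and $\alpha(2-\alpha)$ form a cycle.

Let $\alpha<2$. It suffices to find a symmetric $A=I-B$ with $\rho=\rho_0$ and $\rho(T)>1$. Indeed, $B=O$ gives $T=(1-\alpha)I$. So $\rho(T)=1$ for some matrix $I-\vartheta B$ with $0<\vartheta<1$, and Lemma 2.3 applies to that matrix.

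For $\beta=0$, take $n=2$ and $a_{12}=a_{21}=\rho_0$. Then $T$ has the eigenvalue $1-\alpha(1+\rho_0)<-1$.

For $\beta>0$, take $n\ge3$ and $a_{j,j+1}=a_{j+1,j}=\rho_0/2$, $a_{1n}=a_{n1}=\pm\rho_0/2$, with all other off-diagonal entries zero. The number $1-2t$ is an eigenvalue of $T$ iff
$$\psi(t):=\det\big[(2t-\alpha)I+(\alpha-t\beta)L+\alpha U\big]=0.$$
Put $\delta=2t-\alpha$, $l=(\alpha-t\beta)\rho_0/2$, and $\mu=\alpha\rho_0/2$. Expansion of the cyclic tridiagonal determinant gives
$$\psi(t)=r_1^n+r_2^n\mp(\mu^{n-1}l+l^{n-1}\mu),$$
where $r_1,r_2$ are the roots of $r^2-\delta r+l\mu$.

By hypothesis we can fix $t>1$, close to $1$, with $0<\delta<\mu+l$ and $0<|l|<\mu$. These inequalities imply $|r_1|,|r_2|<\mu$. Giving $a_{1n}$ the sign of $l$, we get $\psi(t)<0$ for large $n$. The polynomial $\psi$ has leading coefficient $2^n$, so it has a zero larger than $1$. Hence $\rho(T)>1$. ∎

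## 3. MAOR method for nonsymmetric matrices with $\rho\le1$.

### 3.1. Introduction.

When $\rho=1$, the matrix $A$ is a general $H$-matrix [3] with a singular comparison matrix, and (1.1) may have no solution or infinitely many. Nonexpansive iterations for weakly diagonally dominant problems were studied in [17]. We use a weighted $1$-norm, Perron–Frobenius theory [18], and the following lemma. It is of a standard kind, and we include a proof.

**Lemma 3.1.** *Let $\mathcal T$ in (1.3) be nonexpansive in a norm $\|\cdot\|_*$, and let all its orbits converge. If $z^{(k+1)}=\mathcal T(z^{(k)})+e^{(k)}$, where $e^{(k)}\to0$ R-linearly, then $z^{(k)}$ tends R-linearly to a fixed point of $\mathcal T$.*

*Proof.* The map $\Pi=\lim_j\mathcal T^j$ is nonexpansive and satisfies $\Pi\mathcal T=\Pi$. By equicontinuity, the limit is uniform on compact sets.

Put $t_k=\sum_{j\ge k}\|e^{(j)}\|_*$. Since $\|\Pi z^{(k+1)}-\Pi z^{(k)}\|_*\le\|e^{(k)}\|_*$, there is a fixed point $z_*$ with $\|\Pi z^{(k)}-z_*\|_*\le t_k$. Also $\|z^{(k+j)}-\mathcal T^jz^{(k)}\|_*\le t_k$ for all $j$. Hence $z^{(k)}\to z_*$.

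A small ball about $z_*$ is invariant under $\mathcal T$, and on it $\mathcal T(z)-z_*$ is positively homogeneous in $z-z_*$. The same is then true of $\mathcal T^j$ and $\Pi$. Uniform convergence on the boundary of the ball gives a $j$ with $\|\mathcal T^jz-\Pi z\|_*\le\frac12\|z-z_*\|_*$ throughout the ball. Thus, for large $k$,
$$\|z^{(k+j)}-z_*\|_*\le\tfrac12\|z^{(k)}-z_*\|_*+2t_k,$$
which proves the rate. ∎

### 3.2. Convergence theorem.

**Theorem 3.1.** *Let $\rho\le1$, $\Omega\ge D/\alpha$, $0\le\beta\le\alpha\le1$, and $(\alpha,\beta)\notin\{(1,0),(1,1)\}$. For any $q$ and $z^{(0)}$, the MAOR iterates either tend R-linearly to a zero of $F$ or satisfy $\|z^{(k)}\|\to\infty$. Moreover:*

(i) *If $A$ is irreducible, the second alternative holds iff (1.1) has no solution. In that case $z^{(k+1)}-z^{(k)}$ tends to a positive null vector of $A$.*

(ii) *In general, the second alternative requires that a diagonal block of the Frobenius normal form of $A$ be a singular $M$-matrix. In particular, it never holds for nonsingular $A$.*

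*Proof.* First let $A$ be irreducible, order one included. Put $\theta=\beta/\alpha$ and $K=\Omega+D/\alpha\ge2D/\alpha$. Choose $w>0$ with $w^T|B|=\rho w^TD$. Since $\beta<1$,
$$w^T(D/\alpha-\theta|L|)\ge\tfrac{1-\beta}\alpha w^TD>0,$$
so $\|e\|_*=w^T(K-\theta|L|)|e|$ is a norm.

For $u,v\in\mathbb C^n$ let $e=u+v-2(\Omega+M)^{-1}(Au+\Omega v)$, that is,
$$(K-\theta L)e=\big(K-2D+(2-\theta)L+2U\big)u-\big(\Omega-D/\alpha+\theta L\big)v.$$
Taking moduli and multiplying by $w^T$ gives
$$\|e\|_*\le\|u\|_*+\|v\|_*-\tfrac{2(1-\beta)}\alpha w^TD|v|.\tag{3.1}$$
If $u$ and $v$ are the differences of the $x$- and $y$-parts of two real vectors, then $|u+v|=|u|+|v|$. So $\mathcal T$ is nonexpansive. Applying (3.1) to consecutive iterates and summing, we also get $\sum_k\|v^{(k)}\|<\infty$.

With $v=0$, (3.1) shows that the powers of $T$ are bounded. Suppose $Tp=\lambda p$, with $p\ne0$, $|\lambda|=1$, and $\lambda\ne1$. Then
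$$\big(\lambda K-(K-2D)\big)p=(\theta\lambda+2-\theta)Lp+2Up.$$
The diagonal entries on the left have moduli at least $2a_{jj}$. If $\alpha<1$ these inequalities are strict, which yields the contradiction $w^TD|p|<w^T|B||p|$. If $\alpha=1$, then $0<\theta<1$ and $D|p|\le(c|L|+|U|)|p|$ with $0\le c<1$. This is impossible, because irreducibility gives $\rho(D^{-1}(c|L|+|U|))<1$. Therefore $T^k$ converges.

Since
$$d^{(k+1)}=Td^{(k)}+2(\Omega+M)^{-1}(A-\Omega)v^{(k)}$$
and the last term is summable, $d^{(k)}\to d$ with $Ad=0$. As $y^{(k)}$ is bounded, $d=\lim z^{(k)}/k\ge0$. We distinguish two cases.

If $d=0$, then $F(z^{(k)})\to0$. The range of $F$ is a finite union of closed polyhedra, so $F$ has a zero. By nonexpansiveness the orbit is bounded. Its cluster points are fixed points, and nonexpansiveness then makes it converge.

If $d\ne0$, then $\|z^{(k)}\|\to\infty$, so $\mathcal T$ has no fixed point. Multiplying $Dd=Bd\le|B|d$ by $w^T$ shows that $\rho=1$ and $|B|d=Dd$. Hence $d>0$ and $B=|B|$, so $A$ is a singular $M$-matrix.

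Thus all orbits converge when (1.1) is solvable, and Lemma 3.1 gives the rate. This settles the irreducible case.

For reducible $A$, list its irreducible index classes so that the rows of each class involve only that class and earlier ones. Within each class keep the original order of the indices. Each diagonal block again has $\rho\le1$.

Suppose the components in the earlier classes converge R-linearly. The components in the next class then follow the MAOR iteration for its diagonal block, with a fixed right-hand side and an R-linearly vanishing perturbation. If the LCP for that block is solvable, Lemma 3.1 applies. If not, the block is a singular $M$-matrix, and by nonexpansiveness the components stay within a bounded distance of an orbit tending to infinity. Induction completes the proof. ∎

## 4. Examples.

*Example* 1. The four test matrices of [9] are symmetric or diagonally similar to symmetric matrices. Table 1 compares the upper bounds on $\alpha$ for MSOR with $\Omega=D/\alpha$. Its last row is the unshifted five-point Laplacian.

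**Table 1.** *Upper bounds on $\alpha$ for $n=400$.*

| Matrix | $\rho$ | Theorem 2.1 | Theorem 2.5 |
|---|---|---|---|
| Example 1 of [9] | 0.49 | 1.34 | 1.60 |
| Example 2 of [9] | 0.43 | 1.40 | 1.65 |
| Example 3 of [9] | 0.66 | 1.21 | 1.50 |
| Example 4 of [9] | 0.57 | 1.27 | 1.56 |
| Laplacian | 0.99 | 1.01 | 1.34 |

*Example* 2. The Toeplitz matrices with stencils $(1,-16,30,-16,1)$ and $(1,-4,6,-4,1)$ are positive definite. As $n$ grows, $\rho$ tends from below to $\frac{17}{15}$ and $\frac53$, respectively, so for large $n$ neither is an $H_+$-matrix. For the first, MGS with $\Omega=D$ is convergent by Theorem 2.4. For the second, Theorem 2.3 covers $0\le\beta\le\alpha\le\frac34$ and all $\Omega\ge D/\alpha$.

*Example* 3. Let $A=\begin{bmatrix}1&\rho\\-\rho&1\end{bmatrix}$ and $\Omega=I/\alpha$. For $\beta=0$ and $\alpha=2/(1+\rho^2)$, the eigenvalues of $T$ have modulus one, and Lemma 2.3 applies. Taking $\rho>1$ shows that Theorem 2.3 fails for nonsymmetric positive definite matrices. Taking $\rho=1$ shows that MJ must be excluded from Theorem 3.1. So must MGS: for $\rho=1$ and $q=[0,-2]^T$ it cycles between $[-1,3]^T$ and $[-3,1]^T$.

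*Example* 4. Let $E=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, $A=\begin{bmatrix}E&O\\-I&E\end{bmatrix}$, and $q=0$. Then $\rho=1$, and $x=0$ solves (1.1). From $z^{(0)}=[1,1,0,0]^T$ the first two components never change. A limit would require $E[x_3,x_4]^T\ge[1,1]^T$, which is impossible. Hence irreducibility is needed in Theorem 3.1(i).

## 5. Concluding remarks.

(i) The MGS method is the best MAOR method in the sense of the majorants of [9] and [5]. At $\rho=1$, however, it is one of only two methods with $0\le\beta\le\alpha\le1$ and $\Omega\ge D/\alpha$ that can fail on a solvable irreducible problem.

(ii) For symmetrizable $A$ with $\rho<1$ and $\Omega=D$, the MSOR bound $4/(2+\rho)$ exceeds the bound $1/\rho$ of [2] exactly when $\rho>\frac23$. As $\rho\to1$ it tends to $\frac43$, so overrelaxation remains admissible under mesh refinement.

(iii) Sharpness of (2.7) is proved only for $\Omega=D/\alpha$, and it refers to the class of matrices. An individual matrix may allow a larger region. The R-linear rates are not given explicitly.

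(iv) We do not know whether (2.7) suffices for every diagonal $\Omega\ge D/\alpha$, or for symmetric semidefinite matrices with $\rho>1$. The latter would extend Theorem 2.4 to all $\rho<2$.

## REFERENCES

[1] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[2] Z.-Z. Bai and L.-L. Zhang, *Modulus-based synchronous multisplitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 20 (2013), pp. 425–439.

[3] R. Bru, C. Corral, I. Giménez, and J. Mas, *Classes of general H-matrices*, Linear Algebra Appl., 429 (2008), pp. 2358–2366.

[4] C. W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM J. Control, 9 (1971), pp. 385–392.

[5] L. Cvetković, A. Hadjidimos, and V. Kostić, *On the choice of parameters in MAOR type splitting methods for the linear complementarity problem*, Numer. Algorithms, 67 (2014), pp. 793–806.

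[6] L. Cvetković and V. Kostić, *A note on the convergence of the MSMAOR method for linear complementarity problems*, Numer. Linear Algebra Appl., 21 (2014), pp. 534–539.

[7] A. R. De Pierro and A. N. Iusem, *Convergence properties of iterative methods for symmetric positive semidefinite linear complementarity problems*, Math. Oper. Res., 18 (1993), pp. 317–333.

[8] J.-L. Dong and M.-Q. Jiang, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl., 16 (2009), pp. 129–143.

[9] A. Hadjidimos, M. Lapidakis, and M. Tzoumas, *On iterative solution for linear complementarity problem with an $H_+$-matrix*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 97–110.

[10] E. I. Jury and B. W. Lee, *On the stability of a certain class of nonlinear sampled-data systems*, IEEE Trans. Automat. Control, 9 (1964), pp. 51–61.

[11] H. B. Keller, *On the solution of singular and semidefinite linear systems by iteration*, SIAM J. Numer. Anal., 2 (1965), pp. 281–290.

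[12] B. Kumar, A. K. S. Sengar, and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review*, arXiv:2611.23948, 2026.

[13] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[14] W. Li, *A general modulus-based matrix splitting method for linear complementarity problems of H-matrices*, Appl. Math. Lett., 26 (2013), pp. 1159–1164.

[15] Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim., 2 (1992), pp. 43–54.

[16] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

[17] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, *Partially asynchronous, parallel algorithms for network flow and other problems*, SIAM J. Control Optim., 28 (1990), pp. 678–710.

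[18] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, Berlin, 2000.

[19] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89–108.

[20] L.-L. Zhang and Z.-R. Ren, *Improved convergence theorems of modulus-based matrix splitting iteration methods for linear complementarity problems*, Appl. Math. Lett., 26 (2013), pp. 638–642.
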